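# Reconciling Locally Consistent Social Networks in One Latent Space: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—Alignments computed for a few social networks at a time may contradict one another. The Constrained Dual Embedding (CDE) model of Zhang et al. therefore places all $M$ networks in one latent space. We ask how many dimensions this costs when known correspondences are hard constraints. Suppose that each network has an exact embedding of minimal dimension $d$, and that every $k\ge2$ networks have an exact joint embedding of the same dimension. Concatenation then uses $d\lceil M/k\rceil$ dimensions. We show that $O(d\sqrt{(M/k)\ln(eN/d)})$ dimensions suffice for zero loss, where $N$ is the size of the largest network, and that $O(d\sqrt{(M/k)\ln(2/\varepsilon)})$ suffice for relative loss $\varepsilon$. Conversely, if $d+1\ge\min\{k,\ln(M/k)\}$, there are instances on which every embedding of dimension $o(d\sqrt{M/k})$ has relative loss $1-o(1)$. In this range, the worst-case dimension is therefore $\Theta(d\sqrt{M/k})$ for every fixed $0<\varepsilon<1$. We also show that some restriction on $d$ is necessary, and we extend the upper bound to inexact pairwise alignments.

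**Index Terms**—social network reconciliation, global consistency, network embedding, matrix completion

## 1 INTRODUCTION

A person often holds accounts in several social networks, and reconciliation is the task of linking them. Embedding methods such as PALE [2] learn one map for each pair of networks. With three or more networks, these maps need not agree around cycles. The CDE model of Zhang et al. [1] avoids such contradictions by giving each known user a single vector, which every network reads through its own kernel matrices.

This formulation leaves three matters unresolved:

- **Dimension:** The experiments in [1] use dimension 100 for both two and four networks. There is no account of how the dimension should grow with their number.
- **Locality:** One may check triples or larger groups as well as pairs, but the value of such checks is unclear.
- **Accuracy:** An inconsistency might prevent only an exact fit, or it might prevent any useful fit.

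We therefore ask: *if every $k$ networks can be reconciled in dimension $d$, what dimension is needed for all $M$?*

Concatenating the local solutions multiplies the dimension by about $M/k$. We show that roughly the square root of this factor is enough. The proof meets two difficulties. (1) A group of networks may have many valid alignments, and different outside networks may need different ones. We show that, on average, an outside network sees only $d$ dimensions of this freedom. (2) The kernels are unbounded, so a lower bound must cover arbitrarily ill-conditioned embeddings. We use a covering estimate that needs no norm bound.

Our contributions are as follows. Throughout, each network has an exact embedding of minimal dimension $d$.

- If every $k$ networks are reconcilable in dimension $d$, a randomized algorithm attains zero loss in dimension $O(d\sqrt{(M/k)\ln(eN/d)})$. It attains relative loss $\varepsilon$ in dimension $O(d\sqrt{(M/k)\ln(2/\varepsilon)})$ (Theorem 1).
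- For fixed $\varepsilon$, the latter bound is optimal up to a constant whenever $d+1\ge\min\{k,\ln(M/k)\}$ (Theorem 2). This includes pairwise consistency for every $d$.
- Arbitrary pairwise linear maps can be converted into a joint embedding of dimension at most $d(2\sqrt{M\ln(1/\varepsilon)}+1)$, with loss controlled by their error and by $\varepsilon$ (Theorem 3).
- For $k=\lceil2\ln M\rceil$, dimension $O(\ln M)$ suffices when $d=1$, while $d=2$ can require $\Omega((M/\ln M)^{1/6})$ (Theorems 2 and 4).

| Notation | Definition |
|---|---|
| $V$, $V_m$ | all users; users of network $m$ |
| $V_T$ | $\bigcup_{m\in T}V_m$ |
| $I_v$ | networks containing user $v$ |
| $N$ | size of the largest network |
| $d$, $D$ | individual and joint dimensions |
| $U_m$ | $d$-dimensional space representing network $m$ |
| $\mathbf Z^{(m)}$, $\mathbf z_{v,m}$ | a basis matrix of $U_m$; its row for user $v$ |

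TABLE 1: Main symbols. Implicit constants are absolute unless stated otherwise.

## 2 PROBLEM DEFINITION

We merge accounts linked by known correspondences into one *user*, who has at most one account in each network. An unlabeled account is a user by itself.

As in [1], network $m$ has a structure similarity matrix $\mathbf M^{(m)}$ and an attribute similarity matrix $\mathbf W^{(m)}$. We assume that both are positive semidefinite and that
$$U_m=\operatorname{col}\mathbf M^{(m)}+\operatorname{col}\mathbf W^{(m)}\subseteq\mathbb R^{V_m}$$
has dimension exactly $d\ge1$. For noisy data, one may take the matrices fitted by the uni-embedding of [1], provided that it uses all $d$ dimensions.

A *joint embedding* of dimension $D$ is a matrix $\mathbf H\in\mathbb R^{V\times D}$. Its rows indexed by $V_m$ form $\mathbf H^{(m)}$. The correspondence constraints of [1, Eq. (2)] thus hold exactly, and we do not replace them by a penalty. For weights $\alpha,\beta>0$, the CDE loss is
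$$\mathcal J(\mathbf H)=\sum_{m=1}^M\min_{\mathbf B,\mathbf C\succeq0}\Big\{\tfrac\alpha2\|\mathbf M^{(m)}-\mathbf H^{(m)}\mathbf B\mathbf H^{(m)T}\|_F^2+\tfrac\beta2\|\mathbf W^{(m)}-\mathbf H^{(m)}\mathbf C\mathbf H^{(m)T}\|_F^2\Big\}.$$
The *relative loss* is $\mathcal J(\mathbf H)/\mathcal J(\mathbf 0)$. Adding columns never increases it.

Let $\Pi_m$ be the orthogonal projector onto $\operatorname{col}\mathbf H^{(m)}$. For $\mathbf X\succeq0$, the nearest matrix of the form $\mathbf H^{(m)}\mathbf B\mathbf H^{(m)T}$ is $\Pi_m\mathbf X\Pi_m$, and it has a semidefinite kernel. Hence
$$\min_{\mathbf B\succeq0}\|\mathbf X-\mathbf H^{(m)}\mathbf B\mathbf H^{(m)T}\|_F^2=\|\mathbf X\|_F^2-\|\Pi_m\mathbf X\Pi_m\|_F^2. \tag{1}$$
In particular, network $m$ has zero loss if and only if $U_m\subseteq\operatorname{col}\mathbf H^{(m)}$.

**Definition (local consistency).** A set $T$ of networks is *reconcilable* if some joint embedding of dimension $d$ gives all its members zero loss. Equivalently, some $d$-dimensional space $\mathcal H\subseteq\mathbb R^{V_T}$, called a *witness*, satisfies $\mathcal H|_{V_m}=U_m$ for all $m\in T$. An instance is *$k$-consistent* if every nonempty set of at most $k$ networks is reconcilable.

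**Problem Definition.** For $2\le k\le M$, determine the least $D=D_\varepsilon(M,k,d)$ such that every $k$-consistent instance has a joint embedding of dimension $D$ and relative loss at most $\varepsilon$.

For example, take three edgeless networks with users $(a,b)$, $(b,c)$, $(c,a)$ and attribute columns $(1,1)^T$, $(1,1)^T$, $(1,-1)^T$. Every pair is reconcilable with $d=1$. An exact scalar embedding of all three would require $h_a=h_b=h_c=-h_a\ne0$, so a second dimension is needed.

It matters that local consistency allows no extra dimensions. If all networks have the same users and the $U_m$ are linearly independent, every pair embeds exactly in dimension $2d$, but all $M$ together need $Md$.

## 3 MODELING: SECTIONS AND OVERLAP RANK

### 3.1 Sections

For a set $P$ of networks, define its space of *sections* by
$$\Sigma(P)=\{x\in\mathbb R^{V_P}: x|_{V_p}\in U_p\text{ for all }p\in P\}.$$
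It contains every witness for $P$, and its dimension can be as large as $|P|d$. The *overlap rank* measures how much of it network $m$ sees:
$$\rho(P,m)=\dim\Sigma(P)|_{V_P\cap V_m}.$$

**Lemma 1.** If $P\cup\{m\}$ is reconcilable, then
$$U_m|_{V_P\cap V_m}\subseteq\Sigma(P)|_{V_P\cap V_m}, \tag{2}$$
$$\rho(P,m)=d+\dim\Sigma(P)-\dim\Sigma(P\cup\{m\}). \tag{3}$$

*Proof.* Every $u\in U_m$ extends to a vector in a witness for $P\cup\{m\}$. The restriction of this vector to $V_P$ lies in $\Sigma(P)$, which proves (2).

Consider the linear map on $\Sigma(P)\oplus U_m$ that sends $(x,u)$ to the difference of their restrictions to $V_P\cap V_m$. Its kernel is isomorphic to $\Sigma(P\cup\{m\})$. By (2), its rank is $\rho(P,m)$. This proves (3), including when $m\in P$. $\square$

### 3.2 Random Pivot Groups

Let $\mathcal A$ be a set of $n$ networks. To draw a *pivot group* $P$ from $\mathcal A$, choose $j$ uniformly in $\{1,\dots,k-1\}$. Then take the set of $j$ independent uniform samples from $\mathcal A$.

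**Lemma 2.** In a $k$-consistent instance,
$$\mathbb E\Big[\frac1n\sum_{m\in\mathcal A}\rho(P,m)\Big]\le d.$$
Moreover, if $0<s\le n/k$, a user in more than $s$ networks of $\mathcal A$ lies in $V_P$ with probability at least $sk/(8n)$.

*Proof.* Let $p_1,\dots,p_k$ be independent uniform samples, and put $P_j=\{p_1,\dots,p_j\}$. Equation (3) telescopes:
$$\sum_{j=1}^{k-1}\rho(P_j,p_{j+1})=(k-1)d+\dim\Sigma(P_1)-\dim\Sigma(P_k)\le(k-1)d.$$
The inequality holds because $\dim\Sigma(P_1)=d$ and $\Sigma(P_k)$ contains a witness. Since $p_{j+1}$ is independent of $P_j$, taking expectations and dividing by $k-1$ gives the first claim.

For the second, $j\ge k/2$ with probability at least $1/2$. In that event, the user lies in $V_P$ with probability at least $1-e^{-sk/(2n)}\ge sk/(4n)$. $\square$

Thus the coverage bound grows with $k$, while the average overlap rank stays at most $d$.

## 4 ALGORITHM: PIVOT-AND-INTERPOLATE

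The algorithm runs in rounds, in either *exact* or *approximate* mode. A round has a set $\mathcal A$ of $n$ active networks and a parameter $\Lambda\ge1$ with $n>\Lambda k$. Put
$$s=\sqrt{\Lambda n/k},\qquad\text{so that }1\le s\le n/k.$$
A user is *light* if $|I_v\cap\mathcal A|\le s$, and *heavy* otherwise.

### 4.1 Light Users

For each light user $v$, choose an $\mathbb R^d$-valued polynomial $q_v$ of degree less than $\lfloor s\rfloor$ such that
$$q_v(m)=\mathbf z_{v,m}\quad\text{for all }m\in I_v\cap\mathcal A.$$
Use its coefficients as the row of $v$ in $\lfloor s\rfloor d$ new columns. Heavy users receive zero rows. Evaluation at $m$ is linear in the coefficients. Hence each active network $m$ can recover $\mathbf Z^{(m)}$, with its heavy rows zeroed, from these columns.

### 4.2 Heavy Users

Draw $t=\lceil8s\rceil$ independent pivot groups $P^1,\dots,P^t$. Assign each heavy user to the first $i$ for which it lies in $V_{P^i}$. Let $X_i$ be the users assigned to $i$, and let $X_0$ be the heavy users missed by all groups. Define
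$$\Sigma^*=\bigoplus_{i=1}^t\Sigma(P^i)|_{X_i},$$
with vectors extended by zero to $V$. In exact mode, include the further summand $\mathbb R^{X_0}$. Put $\rho_m=\dim\Sigma^*|_{V_m}$.

Let $\mathbf J_m$ be the identity in exact mode. In approximate mode, let it be the diagonal projector that zeroes the coordinates in $X_0\cap V_m$. Put
$$\ell=\sum_{m\in\mathcal A}\Big(\tfrac\alpha2\|\mathbf M^{(m)}-\mathbf J_m\mathbf M^{(m)}\mathbf J_m\|_F^2+\tfrac\beta2\|\mathbf W^{(m)}-\mathbf J_m\mathbf W^{(m)}\mathbf J_m\|_F^2\Big).$$

**Lemma 3.** In a $k$-consistent instance, with probability at least $1/2$,
$$\frac1n\sum_{m\in\mathcal A}\rho_m\le40sd\quad\text{and}\quad\ell\le8e^{-\Lambda}\mathcal J(\mathbf 0), \tag{4}$$
provided that $Ne^{-\Lambda}\le d$ in exact mode.

*Proof.* By Lemma 2, a heavy user is missed with probability at most
$$\big(1-sk/(8n)\big)^t\le e^{-s^2k/n}=e^{-\Lambda}.$$
We have $\rho_m\le\sum_i\rho(P^i,m)$, with the additional term $|X_0\cap V_m|$ in exact mode. That term has expectation at most $Ne^{-\Lambda}\le d$. By Lemma 2, the expected average of the $\rho_m$ is at most $(t+1)d\le10sd$.

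A matrix entry contributes to $\ell$ only if one of its two users is missed. Thus $\mathbb E\ell\le2e^{-\Lambda}\mathcal J(\mathbf 0)$. By Markov's inequality, each part of (4) fails with probability at most $1/4$. $\square$

The space $\Sigma^*$ may be large, so we append only $\lfloor80sd\rfloor$ independent standard Gaussian vectors of $\Sigma^*$ as columns. We then *retire* each active network with $\rho_m\le80sd$.

**Lemma 4.** Suppose that the instance is $k$-consistent and (4) holds. The round adds at most $81sd$ columns and retires at least half of $\mathcal A$. Almost surely, the retired networks have total loss at most $\ell$.

*Proof.* The column count follows from the construction, and the number retired follows from (4).

Fix a retired network $m$ and $u\in U_m$. Since $|P^i\cup\{m\}|\le k$, equation (2) gives $x^i\in\Sigma(P^i)$ that agrees with $u$ on $X_i\cap V_m$. Piece together the vectors $x^i|_{X_i}$, and in exact mode also copy $u$ on $X_0\cap V_m$. This shows that the heavy part of $\mathbf J_mu$ belongs to $\Sigma^*|_{V_m}$.

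The Gaussian columns almost surely span $\Sigma^*|_{V_m}$, because there are at least $\rho_m$ of them. Section 4.1 supplies the light part of $u$. Hence $\mathbf J_mU_m\subseteq\operatorname{col}\mathbf H^{(m)}$. By (1), suitable kernels reproduce $\mathbf J_m\mathbf M^{(m)}\mathbf J_m$ and $\mathbf J_m\mathbf W^{(m)}\mathbf J_m$, which gives the loss bound. $\square$

### 4.3 Overall Procedure

**Algorithm 1: Pivot-and-Interpolate**

**Input:** a $k$-consistent instance, the mode, and $\varepsilon$ in approximate mode.

**Output:** a joint embedding $\mathbf H$.

1. Activate all networks. Set $\Lambda=\ln(eN/d)$ in exact mode and $\Lambda=\ln(16/\varepsilon)$ otherwise.
2. While $|\mathcal A|>\Lambda k$:
   - redraw the pivot groups until (4) holds;
   - append the interpolation columns and the Gaussian columns;
   - remove the retired networks from $\mathcal A$ and increase $\Lambda$ by 1.
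3. Split $\mathcal A$ into $\lceil|\mathcal A|/k\rceil$ sets of size at most $k$. For each, append a basis of a witness, extended by zero.

**Theorem 1.** On a $k$-consistent instance, Algorithm 1 almost surely returns

(a) in exact mode, zero loss in dimension $O\big(d\sqrt{(M/k)\ln(eN/d)}\big)$;

(b) in approximate mode with $0<\varepsilon<1$, relative loss at most $\varepsilon$ in dimension $O\big(d\sqrt{(M/k)\ln(2/\varepsilon)}\big)$.

*Proof.* Let $\Lambda_0\ge1$ be the initial parameter. After $i$ rounds, $\Lambda=\Lambda_0+i$ and $n\le M2^{-i}$. In Step 3 we have $n/k\le\Lambda$, so that step adds at most $d+d\sqrt{\Lambda n/k}$ columns. By Lemma 4,
$$D\le d+81d\sum_{i\ge0}\sqrt{\frac{(\Lambda_0+i)M}{2^ik}}=O\big(d\sqrt{\Lambda_0M/k}\big).$$
The networks handled in Step 3 have zero loss. In exact mode, $\ell=0$ in every round. In approximate mode, the relative loss is at most $8\sum_{i\ge0}e^{-\Lambda_0-i}\le\varepsilon$. $\square$

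### 4.4 Computational Complexity

There are at most $1+\log_2M$ rounds, and each needs at most two draws in expectation. Sections and ranks come from linear systems of polynomial size. In Step 3, $d$ Gaussian vectors of $\Sigma(T)$ almost surely span a witness for $T$, since $\Sigma(T)|_{V_m}=U_m$ for $m\in T$. The expected number of real arithmetic and sampling operations is therefore polynomial in $M$ and $N$. The algorithm does not enumerate the $k$-subsets.

## 5 LOWER BOUND ANALYSIS

We first establish Lemmas 5–7 and then derive the lower bound. Put
$$\sigma=\begin{cases}(M/k)^{1/2}&\text{if }k\le d+1,\\ (M/k)^{\frac12-\frac1{d+1}}&\text{otherwise.}\end{cases}$$

**Lemma 5.** There are sets $V_1,\dots,V_M$ of a common size $\Delta\ge\max\{d,d\sigma/20\}$, with at most $16Md$ users in total, that have the following property. Every nonempty $T$ with $|T|\le k$ contains a network $m$ with $|V_m\cap V_{T\setminus\{m\}}|\le d$.

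*Proof.* If $\sigma<10$, take disjoint sets of size $d$. Assume $\sigma\ge10$.

Suppose first that $k\le d+1$. Choose a prime $q\in[\sqrt{Mk},2\sqrt{Mk}]$ and $M$ distinct lines in the projective plane of order $q$. Replace each point by $b=\lfloor d/(k-1)\rfloor$ users. Since $d/(2k)\le b\le2d/k$, there are at most $2bq^2\le16Md$ users, and $\Delta=b(q+1)\ge d\sigma/2$. Two networks share $b$ users, and $(k-1)b\le d$.

Otherwise, put $\Delta=\lfloor d\sigma/10\rfloor$. Choose the $V_m$ as independent uniform $\Delta$-subsets of $Md$ users. Fix $T$ of size $t\le k$ and reveal its $t\Delta$ elements one at a time. As $\Delta\le Md/2$, each repeats an earlier element with conditional probability at most $2t\Delta/(Md)$.

If $T$ violates the property, at least $t(d+1)$ draws fall on users drawn more than once. There are then at least $j=\lceil t(d+1)/2\rceil$ repeats. This has probability at most
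$$\binom{t\Delta}{j}\Big(\frac{2t\Delta}{Md}\Big)^j\le\Big(\frac e{25}\cdot\frac{\sigma^2t}{M}\Big)^j\le\Big(\frac e{25}\Big(\frac tM\Big)^{\frac2{d+1}}\Big)^j\le\Big(\frac e{25}\cdot\frac tM\Big)^t.$$
The middle step uses $\sigma^2\le(M/t)^{1-2/(d+1)}$. There are at most $(eM/t)^t$ choices of $T$, and $\sum_{t\ge1}(e^2/25)^t<1$. Hence a suitable family exists. $\square$

On these sets, take edgeless networks whose attribute matrices $\mathbf Z^{(m)}\in\mathbb R^{\Delta\times d}$ have independent standard Gaussian entries. Thus $\mathbf M^{(m)}=0$, $\mathbf W^{(m)}=\mathbf Z^{(m)}\mathbf Z^{(m)T}$, and $\dim U_m=d$ almost surely.

**Lemma 6.** This instance is almost surely $k$-consistent.

*Proof.* Fix $T$ with $|T|\le k$. By repeated use of Lemma 5, order $T$ so that each network shares at most $d$ users with its predecessors. We assign rows $\mathbf h_v\in\mathbb R^d$ in this order, keeping any $d$ or fewer of them linearly independent.

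For the next network $m$, choose a $d$-subset $B\subseteq V_m$ containing all its previously assigned users. Give the other users of $B$ fresh Gaussian rows. The submatrices $\mathbf Z^{(m)}_B$ and $\mathbf H_B$ are almost surely invertible. Put $\mathbf R=(\mathbf Z^{(m)}_B)^{-1}\mathbf H_B$, and set $\mathbf h_v=\mathbf z_{v,m}\mathbf R$ for $v\in V_m\setminus B$.

Then $\mathbf H^{(m)}=\mathbf Z^{(m)}\mathbf R$, so network $m$ has zero loss. Given the earlier rows and $\mathbf R$, the new rows are independent and have densities. The linear independence condition therefore persists almost surely. $\square$

We use three published facts.

- **Warren's bound [12].** If $t\ge p$, then $t$ real polynomials of degree at most 2 in $p$ variables take at most $(8et/p)^p$ sign patterns in $\{+,-\}^t$.
- **Dudley's inequality and Gaussian concentration [14].** Let $\mathcal K$ be a subset of the unit sphere, and let $L(\eta)$ be the largest size of an $\eta$-separated subset. For a standard Gaussian vector $g$, the mean of $\sup_{x\in\mathcal K}\langle g,x\rangle$ is $O(\int_0^2\sqrt{\ln L(\eta)}\,d\eta)$. The supremum exceeds its mean by more than $a$ with probability at most $e^{-a^2/2}$.
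- **Gaussian matrices [15].** A standard Gaussian $\Delta\times d$ matrix has spectral norm above $\sqrt\Delta+\sqrt d+a$ with probability at most $e^{-a^2/2}$.

**Lemma 7.** Let $f$ be a nonzero polynomial map of degree at most 2 from $\mathbb R^p$ to a Euclidean space. Let $\mathcal K=\{f(\theta)/\|f(\theta)\|:f(\theta)\ne0\}$. Then $\mathbb E\sup_{x\in\mathcal K}\langle g,x\rangle=O(\sqrt p)$.

*Proof.* Take $L\ge2$ points of $\mathcal K$ at mutual distance at least $\eta\in(0,2]$. A random hyperplane through the origin separates a given pair with probability at least $\eta/\pi$. By a union bound, some $t=p+\lceil2\pi\eta^{-1}\ln L\rceil$ hyperplanes avoid the points and separate all pairs.

The corresponding linear forms, composed with $f$, have degree at most 2. Warren's bound gives $L\le(8et/p)^p$. Writing $y=(\ln L)/p$, we obtain
$$e^y\le8e\,(2+2\pi y/\eta)\le(C/\eta)\,e^{y/2}$$
for an absolute constant $C$. Thus $\ln L(\eta)\le2p\ln(C/\eta)$, and Dudley's inequality completes the proof. $\square$

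**Theorem 2.** There is an absolute constant $C$ with the following property. For all $d\ge1$ and $2\le k\le M$, there is a $k$-consistent instance on which every joint embedding, of any dimension $D$, satisfies
$$\frac{\mathcal J(\mathbf H)}{\mathcal J(\mathbf 0)}\ge1-\frac{CD}{d\sigma}.$$
Consequently, for fixed $0<\varepsilon<1$ and $d+1\ge\min\{k,\ln(M/k)\}$,
$$D_\varepsilon(M,k,d)=\Theta\big(d\sqrt{M/k}\big),$$
with constants depending only on $\varepsilon$.

*Proof.* Use the Gaussian instance, and regard $\mathbf Z=(\mathbf Z^{(m)})_m$ as one Gaussian vector. By (1),
$$1-\frac{\mathcal J(\mathbf H)}{\mathcal J(\mathbf 0)}=\frac{\sum_m\|\Pi_m\mathbf W^{(m)}\Pi_m\|_F^2}{\sum_m\|\mathbf W^{(m)}\|_F^2}. \tag{5}$$

First, apply Lemma 7 to the map
$$f(\mathbf H,\mathbf R_1,\dots,\mathbf R_M)=(\mathbf H^{(m)}\mathbf R_m)_m,\qquad\mathbf R_m\in\mathbb R^{D\times d},$$
which has $p\le17MdD$ variables. For every $\mathbf H$, the vector $(\Pi_m\mathbf Z^{(m)})_m$ lies in the image of $f$. If it is nonzero, its norm equals the inner product of its normalization with $\mathbf Z$. Apply concentration with $a=3\sqrt D$ and take a union bound over $D\ge1$. With probability at least $0.98$,
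$$\sum_m\|\Pi_m\mathbf Z^{(m)}\|_F^2=O(MdD)\quad\text{for all }D\text{ and }\mathbf H. \tag{6}$$

Second, let $\xi_m=d\|\mathbf Z^{(m)}\|_2^4$ if $\|\mathbf Z^{(m)}\|_2>3\sqrt\Delta$, and let $\xi_m=0$ otherwise. Then
$$\|\Pi_m\mathbf W^{(m)}\Pi_m\|_F^2\le\|\mathbf Z^{(m)}\|_2^2\,\|\Pi_m\mathbf Z^{(m)}\|_F^2\le9\Delta\|\Pi_m\mathbf Z^{(m)}\|_F^2+\xi_m.$$
Since $d\le\Delta$, the spectral norm tail and Cauchy–Schwarz give $\mathbb E\xi_m=O(d\Delta^2e^{-\Delta/4})=O(d)$. Hence $\sum_m\xi_m=O(Md)$ with probability at least $0.9$. Together with (6), this bounds the numerator of (5) by $O(\Delta MdD)$.

Third, the chi-square Chernoff bound gives $\|\mathbf Z\|_F^2\ge M\Delta d/1000$, except with probability $(e/1000)^{M\Delta d/2}<0.06$. Each $\mathbf W^{(m)}$ has rank $d$, so Cauchy–Schwarz yields
$$\sum_m\|\mathbf W^{(m)}\|_F^2\ge\frac{\|\mathbf Z\|_F^4}{Md}=\Omega(Md\Delta^2).$$

These three events and Lemma 6 hold together with positive probability. The ratio in (5) is then $O(D/\Delta)=O(D/(d\sigma))$.

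Finally, $d+1\ge\min\{k,\ln(M/k)\}$ implies $\sigma\ge e^{-1}\sqrt{M/k}$. Theorem 1(b) supplies the matching upper bound. $\square$

## 6 EXTENSIONS

### 6.1 Inexact Pairwise Maps

Learned maps rarely align two networks exactly, so in this subsection we assume no consistency. Choose the bases so that
$$\mathbf Z^{(m)}\mathbf Z^{(m)T}=\tfrac\alpha2(\mathbf M^{(m)})^2+\tfrac\beta2(\mathbf W^{(m)})^2.$$
Then $\sum_m\|\mathbf Z^{(m)}\|_F^2=\mathcal J(\mathbf 0)$. For arbitrary matrices $\mathbf F_{pm}\in\mathbb R^{d\times d}$, define the *transfer error*
$$\mathcal E=\sum_{v\in V}\frac1{|I_v|}\sum_{p,m\in I_v}\|\mathbf z_{v,p}\mathbf F_{pm}-\mathbf z_{v,m}\|^2.$$

**Theorem 3.** For $0<\varepsilon<1$, there is a joint embedding with
$$D\le d\big(2\sqrt{M\ln(1/\varepsilon)}+1\big),\qquad\mathcal J(\mathbf H)\le2\mathcal E+2\varepsilon\mathcal J(\mathbf 0).$$

*Proof.* Put $s=\sqrt{M\ln(1/\varepsilon)}$, and interpolate the users with $|I_v|\le s$ as in Section 4.1. Draw $\lceil s\rceil$ independent uniform networks $p_1,p_2,\dots$, and allocate a block of $d$ columns to each. Every remaining user $v$ stores $\mathbf z_{v,p_i}$ in the first block with $p_i\in I_v$, and zeros elsewhere.

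Let $\mathbf R_m$ be the linear decoder that evaluates the interpolation polynomial at $m$, applies $\mathbf F_{p_im}$ to block $i$, and adds the results. Interpolated users are decoded exactly. Any other user is missed with probability at most $e^{-s^2/M}=\varepsilon$. If it is not missed, its pivot is uniform in $I_v$. Hence some outcome satisfies
$$\sum_m\|\mathbf H^{(m)}\mathbf R_m-\mathbf Z^{(m)}\|_F^2\le\mathcal E+\varepsilon\mathcal J(\mathbf 0).$$
The right side of (1) is at most $2\|(\mathbf I-\Pi_m)\mathbf X\|_F^2$. By the choice of bases, $\mathcal J(\mathbf H)\le2\sum_m\|(\mathbf I-\Pi_m)\mathbf Z^{(m)}\|_F^2$, which is at most twice the displayed sum. $\square$

### 6.2 One-Dimensional Networks

The next result shows that the restriction on $d$ in Theorem 2 cannot be dropped entirely.

**Theorem 4.** If $d=1$, every $k$-consistent instance has a zero-loss embedding of dimension at most $rM^{1/r}$, for each integer $1\le r\le\lceil k/2\rceil$.

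*Proof.* By pairwise consistency, the value $\mathbf z_{v,m}$ is zero either for all $m\in I_v$ or for none. Join two networks if they share a nonzero user. Reconciling a set of networks means giving each a nonzero scale, and every edge prescribes the ratio of two scales.

In any induced subgraph, a ball of radius at most $r-1$ is reconcilable. To see this, propagate the scales along a breadth-first tree. Each other edge closes a cycle on at most $2r-1\le k$ networks, so its ratio is respected. A union of mutually nonadjacent balls of this kind is also reconcilable.

Suppose that $n$ networks remain. Around any one of them, some $i\le r-1$ satisfies $|B_{i+1}|\le n^{1/r}|B_i|$, where $B_i$ is the ball of radius $i$. Keep $B_i$, postpone $B_{i+1}\setminus B_i$, and repeat in the graph induced on the rest. This keeps at least $n^{1-1/r}$ networks, and one column serves them all.

Repeat on the postponed networks. By concavity, each column lowers $rn^{1/r}$ by at least 1, so at most $rM^{1/r}$ columns are used. $\square$

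For $k=\lceil2\ln M\rceil$, taking $r=\lceil\ln M\rceil$ gives dimension $O(\ln M)$. With the same $k$ and $d=2$, Theorem 2 requires $\Omega((M/\ln M)^{1/6})$ even for relative loss $1/2$.

## 7 RELATED WORK

The earlier work closest to ours falls into three groups.

**Reconciling and integrating networks:** The loss studied here is that of CDE [1]. PALE [2] learns pairwise maps, and COSNET [3] penalizes global inconsistency. Zhou et al. [4] and Zheng and Tang [5] integrate overlapping sources by aligning their embeddings. They assume that a common low-rank matrix exists, whereas we determine the dimension needed when only local solutions are known to exist.

**Minimum-rank completion:** By (1), a zero-loss embedding amounts to a low-rank completion of the partial matrix with column blocks $\mathbf Z^{(m)}$. Cohen et al. [6] studied how completion rank relates to subpatterns, and Hadwin et al. [7] characterized rank-one completability. Yao and Jafar [8] solved an amortized finite-field counterpart for three blocks. Parameter counting gives lower bounds for the exact completion of generic data [9]. Theorem 2 turns such a count into a bound on the loss, for patterns that remain locally consistent. We know of no earlier general improvement on $d\lceil M/k\rceil$ under $k$-consistency.

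**Local-to-global methods:** Charikar et al. [10] studied the analogous question for the distortion of metric embeddings. A square root also appears in the bound on the Lusternik–Schnirelmann category of a complex by its number of vertices [11]. Several of our tools are borrowed:

- Random pivots follow the landmarks used in distance oracles [16].
- Interpolation and generic combinations are standard in index coding [17].
- The telescoping in Lemma 2 is a rank analogue of the entropy argument in correlation rounding [18].
- Lemma 7 combines Warren's bound with Dudley's packing argument [13].
- Theorem 4 uses Awerbuch's ball growing [19].

## 8 CONCLUSION

For networks of exact dimension $d$, we proved that $k$-consistency allows a joint embedding of dimension $O(d\sqrt{M/k})$ at any fixed positive relative loss. This order is optimal for $0<\varepsilon<1$ when $d+1\ge\min\{k,\ln(M/k)\}$. The results concern the worst-case CDE objective, and they make no claim about accuracy on unlabeled accounts. Two gaps remain open: whether zero loss needs the extra factor $\sqrt{\ln(eN/d)}$, and the exact growth rate when $d+1<\min\{k,\ln(M/k)\}$.
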